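# The exact accuracy of noisy gradient descent on monomials

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and definitions

Our starting point is a theorem of Étienne Bamas [1], which complements the lower bounds of Abbe and Sandon [2]. For $s\subseteq[n]$ let

$$p_s(x)=\prod_{i\in s}x_i,\qquad \mathcal M_k=\{p_s : |s|=k\},\qquad M=\binom nk .$$

A set $S$ of size $k$ is drawn uniformly. A neural net is trained on the labels $p_S(X)$, with $X$ uniform on $\{-1,+1\}^n$, and must then predict the label of a fresh input. Theorem 1.1 of [1] states that polynomial resources suffice exactly when $k$ is constant, and that one gradient step is then enough. Its net has a hidden neuron for each of the $M$ monomials.

We replace this dichotomy by a formula for the best accuracy, up to $o(1)$, in terms of $k$, the noise and the number of steps $T$. The formula applies unless $T$ is within $O(1)$ of $\ln^*M$. Under mild bounds on $T$ and on the noise, it is attained by nets with only $n(\ln M)^{O(1)}$ edges.

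**1.1. Definition.** As in [1, 2], a *neural net* consists of an activation $f$ and a weighted acyclic digraph. The sources are $n$ input vertices and a constant vertex of value 1. Every other vertex applies $f$ to the weighted sum of its in-neighbours. The value of the output vertex under weights $W$ is $\mathrm{eval}_W(x)$.

**1.2. Definition.** Let $\Pi$ be the projection onto the Euclidean unit ball. *Noisy gradient descent* with target $F$, loss $L$ and learning rate $\gamma$ is

$$W^t=W^{t-1}-\gamma\Big(\mathbb E_X\big[\Pi\,\nabla_W L(\mathrm{eval}_{W^{t-1}}(X),F(X))\big]+\sigma Z^t\Big),$$

where the $Z^t$ are independent standard Gaussian vectors. Every weight is trained and receives noise. We put $\rho=\sigma^{-2}$. Clipping at radius $R$ is the same model after rescaling, with $\rho=R^2/\sigma^2$. The *accuracy* is $\mathbb P(\operatorname{sign}\mathrm{eval}_{W^T}(X)=F(X))$, over $F$, $X$ and the noise.

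This is essentially the model of Abbe and Boix-Adserà [3]. They sharpened [2] by bounding the probability of beating the trivial predictor by $O(\sqrt{T\rho/M})+o(1)$. That bound says nothing once $T\rho/M$ is a large constant.

On the positive side, Barak et al. [4] learn $\mathcal M_k$ with $2^{O(k)}$ neurons. Kou et al. [5] match the statistical query bound up to logarithmic factors for constant $k$. Singh, De Llanza and Buckley [6] obtain a one-round tradeoff between width and precision, again for constant $k$ and up to logarithms. These works use standard architectures, with sampling or bounded errors in place of Gaussian noise. None determines the optimal constant or the optimal accuracy.

Throughout, $n\to\infty$, and $k,T,\rho$ may depend on $n$, with $1\le k\le n-1$ and $T\ge1$. Write $\langle g,h\rangle=\mathbb E_X[g(X)h(X)]$, coordinatewise for vector-valued $h$. Set

$$\ell_0=M,\qquad \ell_{j+1}=\ln\ell_j,\qquad \ln^*M=\min\{j:\ell_j\le1\},\qquad U=T-\ln^*M .$$

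The condition $U\to-\infty$ means that $\ell_T\to\infty$, and includes every fixed $T$. Define

$$\alpha=\begin{cases}\dfrac12+\dfrac12\min\Big\{1,\dfrac{\rho}{2M\ell_T}\Big\}&\text{if }U\to-\infty,\\[3mm] 1-\dfrac12\exp\Big(-\dfrac{U\rho}{2M}\Big)&\text{if }U\to+\infty .\end{cases}$$

**Theorem 1.1.** *There are an absolute constant $C$ and a fixed smooth activation $f$ such that the following holds whenever $U\to-\infty$ or $U\to+\infty$.*

*(i) For every net of any size, and every activation, initialization, loss and learning rate, the accuracy on $\mathcal M_k$ is at most $\alpha+o(1)$.*

*(ii) If $T\le M$ and $(\ln M)^C\le\rho\le M^2$, some net with activation $f$ and at most $n(\ln M)^C$ edges has accuracy $\alpha-o(1)$. It uses the square loss, initial weights bounded by $M^C$, and a learning rate $\gamma\ge M^{-C}$.*

Here are three consequences.

- One step gives accuracy $1-o(1)$ at $\rho=2M\ln M$, and the constant 2 is optimal. For two steps the threshold is $2M\ln\ln M$.
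- If $\ln^*M\ll T\le M/(\ln M)^{C+1}$, reaching a fixed error $\delta<1/2$ requires exactly $T\rho=(2+o(1))M\ln\frac1{2\delta}$.
- For constant $k$, the optimum is reached with $n(\ln n)^{O(1)}$ edges, against order $n^k$ in [1]. For every $k$, the size is polynomial in $n$ with an absolute exponent.

Several ingredients have precedents. Saturated gates appear in [1], and storing the state of an algorithm in weights comes from [2, 7]. Concentrating the signal on surviving candidates is the principle of adaptive sensing [8, 9], and iterated logarithms are a known price of limited adaptivity [10]. We use Wald's sequential test [11], repeated over candidates as in [12]. The one-step learner is a concatenated code [13], with orthogonal signalling inside and Chinese remainder decoding [14] outside.

The difficulty specific to this problem is that a gradient must be bounded *pointwise*, must spread almost all its Fourier mass evenly over a huge set of monomials, and must come from a small net. Claim 1.3, in the spirit of the Rudin–Shapiro polynomials, provides this. We prove (ii) now and (i) in Section 2.

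**1.3. The positive result.** Assume the hypotheses of (ii). We write *polylog* for a quantity at most $(\ln M)^{O(1)}$ for large $n$, with an absolute exponent. The constant $C$ is chosen last. Note that $n\le M$.

A *machine of level $\rho'$* keeps a finite state. At each step, the state selects a query $g:\{-1,+1\}^n\to\mathbb R^d$ with

$$\|g(x)\|\le1,\qquad g(-x)=(-1)^kg(x).$$

The machine receives $Y=\sqrt{\rho'}\,\langle p_S,g\rangle+\xi$, with fresh noise $\xi\sim\mathcal N(0,I_d)$, and updates its state. After $T$ steps it names a $k$-set $\hat S$. Predicting with $p_{\hat S}$ has accuracy $\frac12+\frac12\mathbb P(\hat S=S)$.

The machine is *small* if $d$ and the number of state bits are polylog, and Boolean circuits of size $n\cdot$polylog compute the update, the value $p_{\hat S}(x)$, and $g(x)$ to within $M^{-20}$. Random choices made in advance are allowed, since they can be fixed by averaging.

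Our machines use $Y$ only to compare coordinates, or running sums of coordinates, with thresholds. There are at most $M\cdot$polylog comparisons. Given the past, each compared quantity is Gaussian with variance bounded below. Errors of size $M^{-10}$ in the answers and the arithmetic therefore alter some comparison with probability $o(1)$. So we may analyse the machines in exact arithmetic.

**Claim 1.2.** *Fix $\eta\in(0,1/10]$. A net as in Theorem 1.1(ii) simulates any small machine of level $\rho'=(1-3\eta)^2\rho$, with errors at most $M^{-10}$ in the answers and failure probability $o(1)$.*

*Proof.* Let $f$ be smooth and nondecreasing, with $f(u)=u$ for $|u|\le1/2$ and $f(u)=\operatorname{sign}u$ for $|u|\ge1$. Take $L(u,y)=(u-y)^2/2$ and $\gamma=M^{-c}$, where $c$ is a large absolute constant.

With probability $1-o(1)$, all coordinates of all $Z^t$ are at most $\ln M$ in absolute value. On this event, each weight moves by at most $2\gamma M$ during training. The gates $\mathrm{AND}(a,b)=f(2a+2b-2)$ and $\mathrm{NOT}(a)=f(-2a)$ then stay saturated. They compute exactly and pass no gradient.

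*Registers.* The net has polylog many vertices $m_j$, each with a single incoming edge, from the constant vertex. Write the weight of this edge as $\gamma\sigma w_j$. We start with $|w_j|\le3\ln M$. Then $|w_j|\le M^3$ throughout, and $m_j$ has value $\gamma\sigma w_j$.

Let $B=\lceil15\log_2M\rceil$ and $K=2^BM^3$. To read $w_j$, use the vertices

$$\zeta_l=f\Big(K\Big(\frac{m_j}{\gamma\sigma M^3}-\sum_{l'<l}2^{-l'}\zeta_{l'}\Big)\Big),\qquad 1\le l\le B.$$

Suppose $w_j/M^3$ is at distance at least $3/K$ from $2^{-B}\mathbb Z$. Then these vertices are saturated, even after their weights have moved, and they give $w_j$ to within $M^{-12}$. We arrange this condition at time 0. At each later time $w_j$ contains fresh $\mathcal N(0,1)$ noise, so the condition fails with probability $O(2^B/K)=O(M^{-3})$. A union bound covers all registers and times.

*Output.* A Boolean circuit, described below, takes $x$ and the readings. It produces a sign $\varphi(x)$ and numbers $G_j(x)=\sum_l2^{-l}\zeta_{j,l}$, each with $O(\ln M)$ digits $\zeta_{j,l}=\pm1$. Put

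$$v=f\Big(\sum_{j,l}2^{-l}\big[f(Mm_j+2-2\zeta_{j,l})-f(Mm_j+2+2\zeta_{j,l})+\zeta_{j,l}\big]\Big),$$

$$\mathrm{eval}=f\big(\sqrt\eta\,f(\sqrt\eta\,\varphi)+v/M\big).$$

The bracket equals $M\zeta_{j,l}m_j$, so $\mathrm{eval}=\eta\varphi+\sum_jm_jG_j$. The derivatives of eval are as follows:

- $G_j$, for the edge into register $j$;
- $\pm\sqrt\eta$, for each of the two edges from $\varphi$ to the output;
- at most $1/M$ in absolute value, for every other edge.

This top part of the net has constant depth and weights at most $M$. The drift of its weights changes these values and derivatives by $\gamma M^{O(1)}$, which is below $M^{-20}$ for large $c$. The same bound holds for $\sum_jm_jG_j$.

We will have $\|G(x)\|\le1-3\eta+o(1)$. The squared norm of the loss gradient is then at most

$$(1+\eta)^2\big((1-3\eta)^2+2\eta\big)+o(1)<1 .$$

So clipping is inactive, and coordinatewise

$$w^t=w^{t-1}+\sqrt\rho\,\langle p_S-\eta\varphi,G\rangle-Z^t+O(M^{-18}).\tag{1}$$

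*Simulation.* During training, take $\varphi=1$ if $k$ is odd and $\varphi=x_1$ if $k$ is even. Then $\varphi$ is orthogonal to $p_S$ and to every query.

On $d$ of the registers, set $G=(1-3\eta)g$. By (1), their increment is the answer $Y$, up to the allowed error.

Each remaining register stores one bit as its sign. To write $b\in\{-1,+1\}$ into a register that currently reads $\hat w_j$, set

$$G_j=-\frac{2b\ln M-\hat w_j}{\eta\sqrt\rho}\,\varphi .$$

By (1), its new value is within $\ln M+o(1)$ of $2b\ln M$, so it has sign $b$. These registers contribute polylog$/(\eta^2\rho)=o(1)$ to $\|G\|^2$ when $C$ is large.

The stored bits hold a step counter, the previous state and the previous readings of the first $d$ registers. The circuit subtracts these readings from the current ones to obtain $Y$. It computes the new state and query, and writes back the updated data. At counter 0 it uses the initial state. At counter $T$ it sets $\varphi=p_{\hat S}$, so that $\operatorname{sign}\mathrm{eval}=p_{\hat S}$. ∎

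It remains to build machines. Multiplying all queries by $p_{[n]}$ replaces $S$ by its complement, so assume $k\le n/2$. Then $k\le\log_2M$.

Identify each $k$-set with the lexicographic rank of its indicator vector,

$$\sum_{i\in s}\binom{n-i}{k-|s\cap[i-1]|}\in\{0,\dots,M-1\}.$$

A set is recovered greedily from its rank by a circuit of size $n\cdot$polylog. A *cell* is the intersection of an interval of ranks with a residue class modulo some polylog number $q$, possibly $q=1$.

**Claim 1.3.** *Let $2^\nu$ be polylog. There is a random table of size $n\cdot$polylog which defines, for each cell $A$, a map $h:A\to\{-1,+1\}^\nu$ with the following properties. For nonempty $u\subseteq[\nu]$ put*

$$Q_u(x)=\sum_{s\in A}p_s(x)\prod_{a\in u}h(s)_a .$$

*For every $x$ and all nonempty $u\ne u'$,*

$$\mathbb E\,Q_u(x)^2=|A|,\qquad \mathbb E\,Q_u(x)Q_{u'}(x)=0,\qquad \mathbb E\,Q_u(x)^4\le9|A|^2 .$$

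*Given the table, a circuit of size $n\cdot$polylog computes $Q_u(x)$ from $x$, $u$ and a description of $A$.*

*Proof.* Read the indicator vector of $s$ with a layered automaton. Its state records the number of ones so far, the partial rank modulo $q$, and the comparisons so far with the two endpoints of the interval. The final state determines whether $s\in A$.

Add to the state a value $\tau\in[4k]$, initially 1. On reading 0, $\tau$ is unchanged. On reading 1 in layer $i$, it becomes $\pi_i(\tau)$, where the $\pi_i:[4k]\to[4k]$ are independent uniformly random functions. Give every edge of the automaton an independent uniform label in $\{-1,+1\}^\nu$. Let $h(s)$ be the coordinatewise product of the labels along the path of $s$.

The width is polylog. Summing over paths layer by layer computes $Q_u(x)$ with integers of $O(\ln M)$ bits. Distinct sets have distinct paths, and the edge signs associated with $u$ and $u'$ are independent. This gives the two second moments.

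Given the $\pi_i$, the fourth moment is at most the number of quadruples of accepting paths that use every edge an even number of times. In each layer, such a quadruple uses edges $e_i,e_i,e_i',e_i'$, where $e_i$ lies on the first path and possibly $e_i'=e_i$. Comparing heads in one layer with tails in the next shows that the $e_i'$ also form an accepting path. We obtain a pair $s,s'\in A$.

Call an *excursion* a stretch from a vertex where the paths of $s$ and $s'$ split to their next common vertex, or to the end. On each excursion, exactly one of the other three paths accompanies the first. Hence at most $3^{\mathrm{exc}(s,s')}$ quadruples give the pair $(s,s')$.

Call layer $i$ a *collision* if the two pairs $(\tau,\text{bit})$ entering it differ, at least one of the bits is 1, and the new values of $\tau$ agree. Every excursion ending at a common vertex contains a collision, namely its first layer after which the values of $\tau$ agree. Only the at most $2k$ layers in $s\cup s'$ can be collisions, each with conditional probability at most $1/(4k)$. Therefore

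$$\mathbb E\,3^{\mathrm{exc}(s,s')}\le3\Big(1+\frac2{4k}\Big)^{2k}<9 .$$

Sum over $s,s'$. ∎

The next claim turns such polynomials into bounded queries.

**Claim 1.4.** *Let $g$ be a random vector-valued function with $\mathbb E\|g(x)\|^2\le1$ and $\operatorname{Var}\|g(x)\|^2\le v$ for every $x$. Then*

$$\mathbb E\sum_s\|\langle p_s,\Pi g-g\rangle\|^2\le v .$$

*Proof.* Pointwise, $\|\Pi g-g\|=(\|g\|-1)_+\le\big|\|g\|^2-\mathbb E\|g\|^2\big|$. Apply Bessel's inequality. ∎

Projection preserves the symmetry $g(-x)=(-1)^kg(x)$, so $\Pi g$ is a legal query whenever $g$ is homogeneous of degree $k$.

**Claim 1.5.** *Fix $\varepsilon\in(0,1]$, and let $r$ and $q\ge2$ be polylog. Let $S$ be uniform in an interval $I$. Consider $r$ partitions of $I$, each into at most $2q$ cells of size at most $\lceil|I|/q\rceil$. If*

$$\rho'\ge(2+\varepsilon)\,r|I|\ln q,$$

*one query gives a guess for the cell of $S$ in each partition. Each guess is wrong with probability $O(q^{-c})$, where $c>0$ and the implied constant depend only on $\varepsilon$.*

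*Proof.* For each cell $A$ of each partition, take an independent polynomial $Q_A$ from Claim 1.3 with $\nu=1$. Set $g=(Q_A)_A/\sqrt{r|I|}$, so that $\mathbb E\|g(x)\|^2=1$.

We have $\operatorname{Var}Q_A(x)^2\le18|A|(|A|-1)$, since the variance vanishes when $|A|\le1$. As $|A|-1\le|I|/q$, it follows that $\operatorname{Var}\|g(x)\|^2\le18/(qr)$.

Query $\Pi g$, and let $a^2=\rho'/(r|I|)$. The mean answer is $\pm a$ on the cells containing $S$ and 0 elsewhere, plus an error $\Delta$. Claim 1.4 gives $\mathbb E\|\Delta\|^2\le18a^2/q$.

Choose $\iota\in(0,1/3)$ with $(1-3\iota)^2(2+\varepsilon)\ge2+\varepsilon/2$. In each partition, guess the first cell with $|Y_A|>(1-2\iota)a$, or any cell if there is none. The guess is right unless one of the following occurs:

- $\|\Delta\|>\iota a$;
- the noise on the true cell exceeds $\iota a$ in absolute value;
- the noise on another cell of this partition exceeds $(1-3\iota)a$ in absolute value.

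These events have probabilities at most $18/(\iota^2q)$, $2q^{-\iota^2}$ and $4q^{-\varepsilon/4}$. ∎

**Claim 1.6.** *Fix $\varepsilon\in(0,1]$, and let $j\ge1$ satisfy $\ell_j\to\infty$. If $S$ is uniform in a given interval $I$ and $\rho'\ge(2+\varepsilon)\ell_j|I|$, a small machine finds $S$ in $j$ steps with probability $1-o(1)$.*

*Proof.* Suppose first that $j=1$. Put $q=\lceil(\ln M)^2\rceil$ and $r=\lceil(1+\varepsilon/8)\ln M/\ln q\rceil$. The interval $[q,2q]$ contains $\Omega(q/\ln q)$ primes. Choose $r$ of them. Their product $P$ is at least $M^{1+\varepsilon/8}$.

Partition $I$ by residues modulo each prime. Claim 1.5 applies with $\varepsilon/2$. By Markov's inequality, with probability $1-o(1)$ at most $r/\ln q$ of the guessed residues are wrong. The product $P'$ of the corresponding primes is then $e^{O(r)}=M^{o(1)}$.

Let $y\in[0,P)$ have the guessed residues. Then $P'(y-S)=aP$ for some integer $a$, and

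$$\Big|\frac yP-\frac a{P'}\Big|=\frac SP<M^{-\varepsilon/8}<\frac1{2P'^2}.$$

By Legendre's theorem on continued fractions, $a/P'$ is a convergent of $y/P$. So $S=y-Pa/P'$ belongs to a list computable in time polylog.

Moreover, $S$ is the only integer in $[0,M)$ that agrees with all but $r/\ln q$ guesses. Indeed, two such integers are congruent modulo a number of size at least $PM^{-o(1)}>M$. Thus the machine identifies $S$.

Now let $j\ge2$. Cut $I$ into $q=\lceil\ell_{j-1}\rceil$ nearly equal intervals. Claim 1.5, with $r=1$ and $\varepsilon/2$, finds the interval $I'$ containing $S$ with failure probability $O(\ell_{j-1}^{-c})$. For large $n$,

$$\frac{\rho'}{|I'|}\ge\frac12\min\Big\{\rho',\frac{q\rho'}{|I|}\Big\}\ge3\ell_{j-1}.$$

We may therefore repeat with $j-1$ and fresh tables. Along the sequence of intervals that contain it, $S$ is conditionally uniform. The cuts fail with total probability $O(\sum_{i<j}\ell_i^{-c})=o(1)$, and we finish with the case $j=1$. ∎

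When $T$ is large, a single step carries too little signal to start this process. The next claim supplies the start.

**Claim 1.7.** *Fix $b>0$ and $\varepsilon>0$ with $\beta=(1-2\varepsilon)b/2-3\varepsilon>0$. Let $V\to\infty$ be an integer with $V\le(\ln M)^2$, and put $d=V^4$. Let $S$ be uniform in a given interval $J$ with*

$$d\le|J|\le V\rho'/b-d .$$

*Cut $J$ into intervals $I_1,\dots,I_d$ of size at most $m=\lceil|J|/d\rceil$. A small machine finds the one containing $S$ in $V$ steps, with probability at least $1-e^{-\beta}-o(1)$. Moreover, $\rho'/m\to\infty$.*

*Proof.* We have $\rho'\ge bdm/V$, which gives the last assertion. Scaling the queries lowers the level, so assume $\rho'=bdm/V$. Choose $D=2^\nu$ such that $\mu=\sqrt{bD/V}$ lies in $(\varepsilon/2,\varepsilon]$. Then $D=\Theta(V)$.

*Queries.* Take independent maps $h_i:I_i\to\{-1,+1\}^\nu$ from Claim 1.3, and call their $D$ possible values *classes*. For a vector of classes $c=(c_1,\dots,c_d)$, define $g^c$ by

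$$g^c_i=\sqrt{\frac D{dm}}\sum_{s\in I_i}\Big(\mathbf 1[h_i(s)=c_i]-\frac1D\Big)p_s .$$

The sum equals $D^{-1}\sum_{u\ne\emptyset}\pm Q_u$, with signs determined by $c_i$. Its second moment is at most $m/D$. By Minkowski's inequality, its fourth moment is at most $9m^2$. Hence

$$\mathbb E\|g^c(x)\|^2\le1,\qquad \operatorname{Var}\|g^c(x)\|^2\le9D^2/d .$$

Let $\Delta_c=\sqrt{\rho'}\langle p_S,\Pi g^c-g^c\rangle$. Since $dm\le2|J|$, Claim 1.4 gives, for each fixed $c$,

$$\mathbb E\|\Delta_c\|^2\le\frac{18bD^2}{dV}.\tag{2}$$

*The machine.* Each coordinate $i$ starts at an independent uniform class and visits the classes in a fixed cyclic order. On its current class it accumulates $\mu Y_i-\mu^2/2$, starting from 0. When this sum is at most $-\beta$, it moves to the next class.

At each step the machine queries $\Pi g^c$ for the current classes. After $V$ steps it returns the first interval whose current sum exceeds $\sqrt V$, or $I_1$ if there is none.

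*Ideal answers.* Suppose for now that

$$Y_i=\mu\,\mathbf 1[S\in I_i,\ h_i(S)=c_i]+\xi_i .$$

A test of a wrong class is a random walk with steps $\mathcal N(-\mu^2/2,\mu^2)$. By Theorem 3.1, its duration has bounded variance and mean at most

$$\frac{2(\beta+3\mu)}{\mu^2}\le(1-2\varepsilon)\frac VD .$$

Fewer than $D$ such tests precede the true class. By Chebyshev's inequality, the true class is reached by time $(1-\varepsilon)V$ with probability $1-o(1)$.

On the true class the steps are $\mathcal N(\mu^2/2,\mu^2)$. Theorem 3.1, applied to the negative of this walk, shows that it ever reaches $-\beta$ with probability at most $e^{-\beta}$. After at least $\varepsilon V$ steps, the unstopped walk exceeds $\sqrt V$ with probability $1-o(1)$. Finally, some wrong test exceeds $\sqrt V$ with probability at most $dVe^{-\sqrt V}=o(1)$. So the ideal machine has the claimed success probability.

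*Real answers.* The real mean differs from the ideal one by $\Delta_c$, and by $-\mu/D$ in the coordinate whose interval contains $S$.

Condition on $S$ and the tables. In the ideal process the coordinates are independent. At any given time, each coordinate whose interval does not contain $S$ has a uniform class. The law of the current class vector is therefore at most $D$ times the uniform law.

By the chain rule and (2), the Kullback–Leibler divergence of the ideal process from the real one is at most

$$V\Big(\frac{\mu^2}{D^2}+D\cdot\frac{18bD^2}{dV}\Big)=O(1/V).$$

Pinsker's inequality transfers the conclusion to the real process. ∎

*Proof of Theorem 1.1(ii).* Fix $\eta$ and $\varepsilon$, and work at level $\rho'=(1-3\eta)^2\rho$.

Suppose $U\to-\infty$. Apply Claim 1.6 with $j=T$ to an interval of length $\big\lfloor\min\{M,\rho'/((2+\varepsilon)\ell_T)\}\big\rfloor$. This gives

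$$\mathbb P(\hat S=S)\ge\min\Big\{1,\frac{\rho'}{(2+\varepsilon)M\ell_T}\Big\}-o(1).$$

Suppose $U\to+\infty$. Passing to subsequences, assume that $U\rho'/M$ has a limit in $[0,\infty]$. If the limit is 0, any output suffices. Otherwise fix a finite $b>0$ below the limit, and take $\varepsilon$ small enough for Claim 1.7.

Claim 1.7 can always be followed by Claim 1.6. Indeed, let $j\ge1$ be least with $\ell_j\le\rho'/(3m)$. Since $\rho'/m\to\infty$, we have $\ell_j\to\infty$ and $j\le\ln^*M$. By a union bound, the combined procedure finds $S\in J$ with probability at least $1-e^{-\beta}-o(1)$, in at most $V+\ln^*M$ steps.

If $U\le(\ln M)^2$, run this procedure once, with $V=U$ and $J=[0,M)$.

If $U>(\ln M)^2$, put $V=\lfloor\ln M\rfloor$ and $H=\lfloor V\rho'/b\rfloor-V^4$. The lower bound on $\rho$ gives $H\gg V^4$. Cut $[0,M)$ into $\lceil M/H\rceil$ nearly equal intervals. Run the procedure on each in turn, reusing the same tables and memory.

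After each run, query the monomial $p_{\hat S}$ of the candidate. Keep the candidate for good if $Y>\sqrt{\rho'}/2$. These checks err with total probability at most $Te^{-\rho'/8}=o(1)$, so only the run whose interval contains $S$ matters. The number of steps is

$$\lceil M/H\rceil\,(V+\ln^*M+1)\le(1+o(1))\Big(V+\frac{bM}{\rho'}\Big)\le U\le T .$$

Unused steps make the zero query. In both cases, $\mathbb P(\hat S=S)\ge1-e^{-\beta}-o(1)$.

Apply Claim 1.2. All exponents are independent of $\eta$, $\varepsilon$ and $b$. Letting $\eta,\varepsilon\to0$, and letting $b$ increase to the limit, gives accuracy $\alpha-o(1)$. ∎

**Questions/remarks.** With probability $1-o(1)$ these nets never trigger the clipping, so they also work with unclipped gradients. They are designed circuits, and we make no claim about standard architectures. We have not determined the optimal accuracy when $U$ is bounded. We also do not know whether nets of this size attain $\alpha$ when $\rho<(\ln M)^C$.

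## 2. A counterpart result for every class

The upper bound on accuracy does not depend on the structure of monomials. Let $F$ be a random $\{-1,+1\}$-valued function, with any input distribution. In this section, $M$ is any number tending to infinity such that

$$\mathbb E_F\langle F,h\rangle^2\le\frac{\langle h,h\rangle}M\quad\text{for every }h.\tag{3}$$

The quantities $\ell_j$, $U$ and $\alpha$ are defined from this $M$.

For $\mathcal M_k$, Bessel's inequality gives (3) with $M=\binom nk$. In general, (3) holds with $M=\mathrm{Pred}^{-1/2}$, where $\mathrm{Pred}=\mathbb E\langle F,F'\rangle^2$ is the cross-predictability of [2]. This is because Pred is the squared Hilbert–Schmidt norm of $\mathbb E[F\otimes F]$.

**Theorem 2.1.** *Under (3), every net trained as in Definition 1.2 has accuracy at most*

$$1-\tfrac12e^{-T\rho/(2M)}+o(1).$$

*If $U\to-\infty$ or $U\to+\infty$, its accuracy is at most $\alpha+o(1)$.*

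*Proof.* At given weights, write the clipped gradient on an example $(x,y)$ as $G_0(x)+yG_1(x)$. Then $\|G_1(x)\|\le1$. Let $a_t=\sqrt\rho\,\langle F,G_1\rangle$, evaluated at $W^{t-1}$, and put $r=\rho/M$. By (3), $\mathbb E_F\|a_t\|^2\le r$ at any fixed weights.

Let $\mathbb P$ be the joint law of $F$ and the trajectory. As in [2], compare it with the law $\mathbb Q$ under which the net is trained on uniformly random labels, independently of $F$. Let $\Lambda_t$ be the likelihood ratio $d\mathbb P/d\mathbb Q$ up to time $t$, with $\Lambda_0=1$.

Given $F$ and the past, $\ln\Lambda_t-\ln\Lambda_{t-1}$ is Gaussian with variance $\|a_t\|^2$. Its mean is $\|a_t\|^2/2$ under $\mathbb P$ and $-\|a_t\|^2/2$ under $\mathbb Q$. A change of measure and Markov's inequality give

$$\mathbb P\big(\Lambda_{t-1}\le\lambda,\ \|a_t\|^2>\kappa\big)\le\lambda r/\kappa .\tag{4}$$

Fix $\varepsilon\in(0,1/4)$, and let $E_i$ be the event $\{\Lambda_{T-i}>\ell_i^{1-\varepsilon}\}$. Let $h$ be the final prediction. By Cauchy–Schwarz and (3),

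$$2\cdot\text{accuracy}-1=\mathbb E_{\mathbb P}\langle F,h\rangle\le\mathbb P(E_0)+\big(M^{1-\varepsilon}\,\mathbb E_{\mathbb Q}\langle F,h\rangle^2\big)^{1/2}\le\mathbb P(E_0)+M^{-\varepsilon/2}.\tag{5}$$

**Claim 2.2.** *If $0\le j\le T$ and $\ell_j\to\infty$, then $\mathbb P(E_0)\le\mathbb P(E_j)+O\big((1+r)\ell_j^{-\varepsilon}\big)$.*

*Proof.* Let $1\le i\le j$ and $t=T-i+1$. By (4), the event that $E_i$ fails and $\|a_t\|^2>\ell_i/2$ has probability at most $2r\ell_i^{-\varepsilon}$.

Suppose instead that $E_i$ fails and $\|a_t\|^2\le\ell_i/2$. For $E_{i-1}$ to hold, the increment of $\ln\Lambda$ must exceed $(1-\varepsilon)(\ell_i-\ln\ell_i)$, which is at least $\ell_i/2$ for large $n$. This increment has mean at most $\ell_i/4$ and variance at most $\ell_i/2$. Chebyshev's inequality bounds the probability by $8/\ell_i$.

Sum over $i$, using $\ell_{i-1}=e^{\ell_i}$. ∎

**Claim 2.3.** *If $0\le j\le T$ and $\ell_j\to\infty$, then $\mathbb P(E_j)\le1-e^{-(T-j)r/2}+o(1)$.*

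*Proof.* Markov's inequality gives $\mathbb Q(E_j)\le\ell_j^{-(1-\varepsilon)}=o(1)$. Up to time $T-j$, the divergence of $\mathbb Q$ from $\mathbb P$ is $\frac12\sum_t\mathbb E_{\mathbb Q}\|a_t\|^2\le(T-j)r/2$. Data processing applied to $E_j$ gives

$$\frac{(T-j)r}2\ge(1-o(1))\ln\frac1{1-\mathbb P(E_j)}-o(1).$$

Rearranging proves the claim. ∎

The first bound of the theorem follows from (5) and Claim 2.3 with $j=0$.

Suppose $U\to-\infty$. We may assume $r\le2\ell_T$, since otherwise $\alpha=1$. Claim 2.2 with $j=T-1$ gives

$$\mathbb P(E_0)\le\mathbb P\big(\ln\Lambda_1>(1-\varepsilon)\ell_T\big)+o(1).$$

Apply (4) with $\lambda=1$ and $\kappa=2(1-2\varepsilon)\ell_T$, and then Chebyshev's inequality. The right side is at most

$$\frac r{2(1-2\varepsilon)\ell_T}+\frac{2}{\varepsilon^2\ell_T}+o(1).$$

Use (5) and let $\varepsilon\to0$.

Suppose $U\to+\infty$. Along subsequences with $Ur\to\infty$ we have $\alpha\to1$, so assume $Ur$ is bounded. Choose $j=\ln^*M-\omega\ge0$, where $\omega\to\infty$ and $\omega=o(U)$. Then $\ell_j\to\infty$ and $T-j=(1+o(1))U$. Claims 2.2 and 2.3 give

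$$\mathbb P(E_0)\le1-e^{-Ur/2}+o(1),$$

and (5) finishes the proof. ∎

This proves Theorem 1.1(i). It also recovers the dichotomy of [1]: with $T$ and $\rho$ polynomial, $\mathcal M_k$ is learnable exactly when $\min(k,n-k)$ is bounded. The case $k=n-O(1)$ is omitted from the statement in [1] and is covered in [3].

The proof used the clipping only through a bound on $\|G_1\|$. Theorem 2.1 therefore also covers the coordinatewise truncation of [2] at level $A$, with $\rho=NA^2/\sigma^2$ for a net with $N$ edges. We claim sharpness only for Euclidean clipping.

## 3. Appendix

The following estimates are classical; see [11].

**Theorem 3.1.** *Let $0<\mu\le1$ and $\beta>0$. Let $R_t$ be a random walk from 0 with steps $\mathcal N(-\mu^2/2,\mu^2)$, and let $\theta=\min\{t:R_t\le-\beta\}$. Then, for $x>0$,*

$$\mathbb P\big(\sup_tR_t\ge x\big)\le e^{-x},\qquad \mathbb P(\theta>t)\le e^{\beta/2-\mu^2t/8},\qquad \mathbb E\theta\le\frac{2(\beta+3\mu)}{\mu^2}.$$

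*Proof.* The first bound is the maximal inequality for the martingale $e^{R_t}$. The second is Markov's inequality, since $\mathbb Ee^{R_t/2}=e^{-\mu^2t/8}$.

For the third, let $\Gamma\sim\mathcal N(\mu^2/2,\mu^2)$. Given $\theta$ and $R_{\theta-1}$, the overshoot $-\beta-R_\theta$ has the law of $\Gamma-a$ conditioned on $\Gamma\ge a$, for some $a>0$. By log-concavity of the Gaussian density, its mean is at most

$$\mathbb E[\Gamma\mid\Gamma\ge0]\le2\,\mathbb E|\Gamma|\le3\mu .$$

Wald's identity gives $\frac{\mu^2}2\mathbb E\theta=-\mathbb ER_\theta\le\beta+3\mu$. ∎
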